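# Finite-Time Convergence and Sharp Settling Times of Projected Saddle Flows for Convex Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected saddle flows with a unilateral augmentation term are known to approach the solutions of a convex feasibility problem asymptotically. We show that under Slater's condition every trajectory in fact comes to rest at a feasible point in finite time. This holds on any closed convex primal domain, with or without augmentation. Suppose that a point within distance $D$ of the initial condition satisfies the constraints with margin $\delta$, and that the constraint gradients are bounded by $G\ge\delta/D$. Then the settling time in dimension $n$ is at most a universal multiple of $(D/\delta)\min\{\sqrt n,\,GD/\delta\}$, whatever the number and curvature of the constraints. For every value of the augmentation parameter, a chain of linear inequalities attains this bound up to a constant factor.

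## 1. Introduction

The saddle flow of Arrow et al. (1958) treats a constrained convex program by descending the Lagrangian in the primal variables and ascending it in the multipliers. In feedback optimization this flow is run as a controller. Each multiplier integrates a constraint that should hold at steady state and is clipped at zero. A projection of the primal variables represents limits that must hold at all times.

Hauswirth et al. (2020) analyzed this doubly projected flow with the unilateral augmentation term $\frac\rho2\|\max\{0,g(x)\}\|^2$. For $\rho>0$, under strict complementarity and without a primal projection, they proved asymptotic convergence for costs that are not strictly convex. They pointed out that the flow can therefore be applied to feasibility problems, which have no cost at all. A convergent trajectory, however, may violate the constraints forever. We therefore ask: *does the flow reach the feasible set and stop there, how long does this take, and does augmentation shorten the wait?*

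We answer these questions under Slater's condition. With the constants from the abstract, every trajectory is at rest after a time

$$
T\le 376\,\frac D\delta\,\min\Big\{\sqrt n,\ \frac{GD}{\delta}\Big\}
$$

(Theorem 1). For every $\rho\ge0$ the bound is attained up to a universal factor (Theorem 2). Hence augmentation does not change the order of the worst-case settling time. We also show that the error decays like a Gaussian in time, at a rate that involves neither $n$ nor $G$. If the constraints share a direction of uniform decrease, the settling time is bounded uniformly over all initial conditions.

When the limit point is strictly feasible, finite-time convergence is easy to see, although no uniform bound follows. The difficulty is that the limit can lie on, or arbitrarily near, the boundary of the feasible set. There the constraints can keep activating one another at ever smaller amplitudes. Our proof uses the fact that the multipliers are integrators, so that time averages of $g$ are almost nonpositive. This forces averaged errors at well-separated scales to form almost obtuse angles, while the Slater point confines them to a cone. Only boundedly many vectors can do both. The counting uses the perceptron argument of Novikoff (1962) and a standard trace bound for the rank of a matrix (see Alon, 2009).

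Earlier work falls into three groups. First, convergence results for saddle flows are asymptotic (Cherukuri et al., 2016; Goebel, 2017; Holding and Lestas, 2021; You et al., 2024), or exponential under assumptions such as strong convexity (Qu and Li, 2019). Second, flows that converge in finite or fixed time have been designed by using exact nonsmooth penalties (Forti et al., 2004) or by normalizing or rescaling the vector field (Cortés, 2006; Garg and Panagou, 2021; Ozaslan and Jovanović, 2024). We leave the flow unchanged. Third, several discrete methods terminate under Slater's condition. These include reflection and perceptron methods (Motzkin and Schoenberg, 1954; Novikoff, 1962; Bauschke and Tung, 2026).

Closest in spirit is the theorem of Spingarn (1985) that a primal-dual projection method terminates on strictly feasible linear inequalities. Bauschke et al. (2016) extended it to the Douglas–Rachford algorithm for an affine subspace and a polyhedron. Their proof also plays a pointed cone against positive combinations of displacements. It proceeds by contradiction, relies on polyhedrality, and gives no bound on the number of steps. Bounds for active-set identification (Díaz et al., 2026) concern a different event, since the iteration continues afterwards. To our knowledge, neither finite-time convergence nor a settling time has been established for the saddle flow on convex feasibility problems.

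Sections 2 and 3 fix the notation and the problem. Section 4 records asymptotic convergence, and Section 5 describes how a trajectory approaches its limit. Section 6 proves the bound on the settling time, and Section 7 gives the matching example. Section 8 lists open questions. Routine proofs are in the appendix.

## 2. Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the 1-norm. Inequalities and maxima of vectors are componentwise, and $\mathbf 1$ is the vector of ones. For $g:\mathbb R^n\to\mathbb R^m$, the $n\times m$ matrix $\nabla g(x)$ has the columns $\nabla g_i(x)$.

### 2.2 Projected Dynamical Systems

Let $\mathcal X$ be closed and convex, with tangent cone $T_x\mathcal X$ and normal cone $N_x\mathcal X$ at $x\in\mathcal X$. The projection of $v$ onto $T_x\mathcal X$ is denoted by $[v]^x_{\mathcal X}$. By Moreau's decomposition, $w=[v]_{\mathcal X}^x$ if and only if

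$$
w\in T_x\mathcal X,\qquad v-w\in N_x\mathcal X,\qquad \langle w,v-w\rangle=0. \tag{1}
$$

In particular, $\|w\|\le\|v\|$. A *trajectory* of $\dot x=[F(x)]^x_{\mathcal X}$ is a locally absolutely continuous map $[0,\infty)\to\mathcal X$ that satisfies the equation almost everywhere.

## 3. Problem Formulation

We consider the problem

$$
\text{find } x\in\mathcal X \text{ such that } g(x)\le0 . \tag{2}
$$

The following two assumptions are in force throughout.

**Assumption 1.** The set $\mathcal X\subseteq\mathbb R^n$ is closed and convex. The functions $g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ are convex and have locally Lipschitz gradients.

**Assumption 2 (Slater's condition).** There are $\bar x\in\mathcal X$ and $\delta>0$ with $g(\bar x)\le-\delta\mathbf 1$.

For $\rho\ge0$, the augmented Lagrangian of (2) is $\mu^Tg(x)+\frac\rho2\|\max\{0,g(x)\}\|^2$. Its projected saddle flow, with state $z=(x,\mu)\in\mathcal X\times\mathbb R^m_{\ge0}$, is

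$$
\dot x=[-\nabla g(x)\lambda]^x_{\mathcal X},\qquad 
\dot\mu=[g(x)]^\mu_{\mathbb R^m_{\ge0}},\qquad 
\lambda:=\mu+\rho\max\{0,g(x)\}. \tag{3}
$$

This is the system of Hauswirth et al. (2020) with zero cost. By their Theorem 2, exactly one trajectory starts from each initial condition. The Lipschitz constants of the gradients play no role in our estimates.

**Definition 1.** The *settling time* $T\in[0,\infty]$ of a trajectory is the infimum of all $t\ge0$ such that $z$ is constant on $[t,\infty)$.

Given a trajectory, let $D>0$ and $G\ge\delta/D$ be any constants such that

$$
\begin{aligned}
&\|x(0)-\bar x\|^2+\|\mu(0)\|^2\le D^2,\\
&\|\nabla g_i(x)\|\le G\quad\text{for all } i \text{ and all } x\in\mathcal X \text{ with } \|x-\bar x\|\le D .
\end{aligned} \tag{4}
$$

The condition $G\ge\delta/D$ is automatic when $x(0)$ is infeasible. We abbreviate

$$
\tau:=D/\delta,\qquad \nu:=\min\{\sqrt n,\ G\tau\}\ge1 .
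$$

**Remark 1.** Assumption 2 cannot be dropped. For $\mathcal X=\mathbb R$, $g(x)=(x,-x)$ and large $\mu_1(0)=\mu_2(0)$, the flow obeys $\ddot x+\rho\dot x+2x=0$ and never settles if $x(0)\ne0$. The form of the augmentation matters too. The classical augmented Lagrangian, used for example by Qu and Li (2019), gives $\dot\mu=\max\{g(x),-\mu/\rho\}$. Under that law a positive multiplier never returns to zero.

## 4. Asymptotic Convergence

The facts in this section are standard consequences of convexity. In particular, asymptotic convergence under Assumption 2 can also be deduced from Theorem 2 and Proposition 4(v) of Hauswirth et al. (2020). The appendix proves them in the form that we need.

**Lemma 1.** *For almost all $t$ and all $y\in\mathcal X$,*

$$
\frac{d}{dt}\,\frac12\big(\|x-y\|^2+\|\mu\|^2\big)\le\lambda^Tg(y), \tag{5}
$$

$$
g(x)\le\dot\mu . \tag{6}
$$

**Proposition 1.** *Every trajectory of (3) has the following properties.*

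(i) *We have $\|z(t)-(\bar x,0)\|\le D$ for all $t$, $\int_0^\infty\|\lambda\|_1\le D\tau/2$, and $\|\dot x\|\le G\|\lambda\|_1$ almost everywhere.*

(ii) *The trajectory converges to a point $(x^\star,0)$, where $x^\star$ solves (2).*

(iii) *The error $E(t):=\|z(t)-(x^\star,0)\|$ is nonincreasing, and $E(0)\le2D$.*

Consequently, $E(t)>0$ if and only if $t<T$.

## 5. Characterization of the Approach to the Limit

Fix a trajectory and define

$$
p(t):=x(t)-x^\star,\qquad b:=x^\star-\bar x,\qquad 
\Lambda(t):=\int_t^\infty\lambda,\qquad I(t):=\|\Lambda(t)\|_1 .
$$

Then $\|b\|\le D$ and $E^2=\|p\|^2+\|\mu\|^2$. The quantity $I(t)$ is the total dual action still to be applied after time $t$.

The next result contains all that we will use about the dynamics. Item (i) says that the primal error tends to point along $b$. Item (ii) bounds its correlation with its own past in terms of the *present* error, however large the past error was.

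**Proposition 2.** *For all $0\le s\le t$ the following hold.*

(i) $\delta I(t)\le\langle p(t),b\rangle+\frac12E(t)^2$.

(ii) $\big\langle p(t),\int_s^tp\big\rangle\le I(t)E(t)+\frac{t-s}{2}E(t)^2$.

(iii) $\frac14\int_t^\infty E\le I(t)\le2\tau E(t)$.

(iv) $\|p(t)\|\le G\,I(t)$.

*Proof.* Integrate (5) over $[t,\infty)$ and expand $\|x(t)-y\|^2$ around $x^\star$. This gives

$$
\langle p(t),y-x^\star\rangle\le\Lambda(t)^Tg(y)+\tfrac12E(t)^2\qquad\text{for all }y\in\mathcal X . \tag{7}
$$

The choice $y=\bar x$ proves (i).

For (ii), take $y=x(r)$ and integrate over $r\in[s,t]$. By (6),

$$
\int_s^tg(x(r))\,dr\le\mu(t)-\mu(s)\le\mu(t).
$$

It remains to note that $\Lambda\ge0$ and $\Lambda^T\mu\le IE$.

The upper bound in (iii) follows from (i), since $\|b\|\le D$ and $E\le2D$. For the lower bound, take $y=x(t)$ in (7). Using (6) and $\|p\|^2=E^2-\|\mu\|^2$, we obtain almost everywhere

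$$
\tfrac12E^2\le\|\mu\|^2+\Lambda^T\dot\mu=\|\mu\|^2+\lambda^T\mu+\frac d{dt}\big(\Lambda^T\mu\big).
$$

Here $\|\mu\|^2\le\lambda^T\mu\le\|\lambda\|_1E$, and $\Lambda^T\mu$ is nonnegative and tends to zero. Therefore

$$
\int_r^TE^2\le4\int_r^T\|\lambda\|_1E\qquad\text{for all } r<T. \tag{8}
$$

We may assume $t<T$. Since $1/E$ is nondecreasing, each nonempty set $\{r\in[t,T):1/E(r)>c\}$ is an interval with right endpoint $T$. Apply (8) to this interval and integrate over $c>0$. This multiplies both integrands by $1/E$ and yields $\int_t^TE\le4\int_t^T\|\lambda\|_1\le4I(t)$.

Finally, (iv) follows from $\|\dot x\|\le G\|\lambda\|_1$. ∎

As a first consequence, the error cannot decay slowly for long. Call an interval $[a,a']\subset[0,T)$ *slow* if $E(a')\ge\frac12E(a)$.

**Proposition 3.** *The squared lengths of any family of non-overlapping slow intervals sum to at most $128\tau^2$.*

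*Proof.* For $t<T$ put

$$
Y(t):=\int_0^t\frac pE,\qquad w(t):=\int_0^t\frac1E,\qquad S(t):=\int_0^t\frac IE .
$$

Apply Proposition 2(ii) to the interval $\{r\in[0,t]:1/E(r)>c\}$ and integrate over $0<c<1/E(t)$. The result is $\langle p,Y\rangle\le I+\frac12wE^2$, so that

$$
\frac d{dt}\|Y\|^2\le\frac{2I}{E}+wE .
$$

By Fubini's theorem and Proposition 2(iii),

$$
\int_0^twE=\int_0^t\frac1{E(r)}\Big(\int_r^tE\Big)dr\le4S(t).
$$

Hence $\|Y\|^2\le6S$.

Next, divide Proposition 2(i) by $\delta E$ and integrate. Since $\frac12\int_0^\infty E\le2I(0)\le D\tau$, we get

$$
S\le\tau\|Y\|+\tau^2\le\tau\sqrt{6S}+\tau^2\le\tfrac12S+4\tau^2 .
$$

Thus $S(t)\le8\tau^2$ for all $t<T$. On a slow interval $[a,a']$, Proposition 2(iii) gives $I(r)/E(r)\ge(a'-r)/8$. So $S$ increases by at least $(a'-a)^2/16$ over this interval, and the claim follows. ∎

**Corollary 1 (Gaussian decay).** *For all $t\ge0$ we have $E(t)\le4D\cdot2^{-t^2/(128\tau^2)}$.*

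*Proof.* Assume $E(0)>0$, and let $t_k$ be the first time at which $E=2^{-k}E(0)$. The intervals $[t_j,t_{j+1}]$ are slow. Proposition 3 and the Cauchy–Schwarz inequality give $t_k^2\le128\tau^2k$. Now take $k=\lfloor t^2/(128\tau^2)\rfloor$. ∎

## 6. Convergence in Finite Time

It remains to show that the error cannot decay *quickly* for long without vanishing. We use the integrated quantities

$$
q(s):=\int_s^\infty p,\qquad J(s):=\int_s^\infty I,
$$

which are finite by Proposition 2(iii). Integrating the lower bound there gives

$$
\int_0^\infty uE(s+u)\,du\le4J(s). \tag{9}
$$

Because $E$ is nonincreasing, it follows that

$$
J(s)\ge\tfrac18u^2E(s+u)\qquad\text{for all }u\ge0 . \tag{10}
$$

In particular, $J>0$ on $[0,T)$. The next lemma finds, in any time window, an instant at which the quadratic terms of Proposition 2 are controlled by $J$.

**Lemma 2.** *Let $a\ge0$, $h>0$ and $a+h<T$. There is $s\in[a,a+h)$ such that*

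$$
\langle q(s),b\rangle\ge\Big(\delta-\frac{12E(a)}h\Big)J(s) \tag{11}
$$

*and, for all $0\le r\le s$,*

$$
\langle q(r),q(s)\rangle\le\Big(6+12\,\frac{s-r}h\Big)E(a)J(s). \tag{12}
$$

*Proof.* Put $K:=E(a)/h$. Let $s$ be the largest point of $[a,a+h]$ with $E(s)\le K(a+h-s)$. The point $a$ has this property and $a+h$ does not, so $s$ exists and $u_0:=a+h-s>0$.

By construction, $E(s+u)\le Ku_0$ for all $u\ge0$, and $E(s+u)\ge K(u_0-u)$ for $0<u\le u_0$. Therefore

$$
\int_0^{u_0}E(s+u)^2du\le K^2u_0^3\le6K\int_0^{u_0}uE(s+u)\,du .
$$

For $u\ge u_0$ we have $E(s+u)^2\le KuE(s+u)$. Together with (9), this shows

$$
\int_s^\infty E^2\le24KJ(s). \tag{13}
$$

Integrating Proposition 2(i) over $[s,\infty)$ and using (13) proves (11).

For (12), we apply Proposition 2(ii) twice and then (9):

$$
\begin{aligned}
\langle q(r),q(s)\rangle&=\int_s^\infty\Big\langle p(t),\int_r^tp+\int_s^tp\Big\rangle\,dt\\
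&\le\int_s^\infty\Big(2I(t)E(t)+(t-s)E(t)^2+\frac{s-r}2E(t)^2\Big)dt\\
&\le6E(s)J(s)+\frac{s-r}2\int_s^\infty E^2 .
\end{aligned}
$$

Now use $E(s)\le E(a)$ and (13). ∎

We also need to count almost obtuse vectors in a cone. The proof is in the appendix.

**Lemma 3.** *Let $e,v_1,\dots,v_N\in\mathbb R^n$ with $\|e\|\le1$, and let $\gamma>0$. Suppose that, for every $j$,*

$$
\langle v_j,e\rangle\ge\gamma\qquad\text{and}\qquad\sum_{k\ne j}\max\{0,\langle v_j,v_k\rangle\}\le1 .
$$

*Then at most $2/\gamma^2$ of the $v_j$ have norm at most $1$, and at most $4n$ of them have norm greater than $1$.*

Our main result is the following.

**Theorem 1.** *Under Assumptions 1 and 2, and for every $\rho\ge0$, each trajectory of (3) reaches a point $(x^\star,0)$ with $x^\star$ solving (2) in finite time, and stays there. With $D$ and $G$ as in (4),*

$$
T\le376\,\frac D\delta\,\min\Big\{\sqrt n,\ \frac{GD}\delta\Big\}.
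$$

*Proof.* Let $h:=\tau/\nu$. A *window* is an interval $[lh,(l+1)h]$ with $l\in\{0,1,\dots\}$ and $(l+1)h<T$. We show that there are at most $375\nu^2$ windows. Then $T\le376\nu^2h=376\tau\nu$, as claimed.

By Proposition 3, at most $128\nu^2$ windows are slow. Call the others *fast*, and let $a_1<a_2<\cdots$ be their left endpoints. Then

$$
E(a_{k+1})\le\tfrac12E(a_k),\qquad E(a_k)\le2^{2-k}D . \tag{14}
$$

Let $s_k\in[a_k,a_k+h)$ be given by Lemma 2, and define

$$
v_k:=h\,q(s_k)/J(s_k).
$$

We establish three properties of these vectors.

First, integrating Proposition 2(iv) gives

$$
\|v_k\|\le Gh=G\tau/\nu. \tag{15}
$$

Second, let $k_0:=\lceil\log_2(96\nu)\rceil$. For $k\ge k_0$, (14) gives $E(a_k)\le D/(24\nu)=\delta h/24$. Hence (11) yields

$$
\langle v_k,b/D\rangle\ge\frac{h\delta}{2D}=\frac1{2\nu}. \tag{16}
$$

Third, let $k\ge j+2$ and put $u:=a_k-s_j$. Then $u\ge h$ and $s_k-s_j\le u+h$, so (12) gives

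$$
\langle q(s_j),q(s_k)\rangle\le\frac{30u}h\,E(a_k)J(s_k).
$$

Since $s_j+h\le a_{j+2}$, (14) implies $E(s_j+h)\ge2^{k-j-2}E(a_k)$. Apply (10) at $s_j$ with the increments $u$ and $h$, and take the geometric mean:

$$
J(s_j)\ge\frac{uh}8\sqrt{E(a_k)E(s_j+h)}\ge\frac{uh}{16}\,2^{(k-j)/2}E(a_k).
$$

The last two displays combine to

$$
\langle v_j,v_k\rangle\le480\cdot2^{-(k-j)/2}. \tag{17}
$$

Now retain only the indices $k_0,\ k_0+20,\ k_0+40,\dots$ Since

$$
2\cdot480\sum_{l\ge1}2^{-10l}=\frac{960}{1023}<1,
$$

(16) and (17) show that Lemma 3 applies to every finite set of retained vectors, with $e=b/D$ and $\gamma=1/(2\nu)$. At most $8\nu^2$ of them have norm at most $1$. If $\nu=G\tau$, there are no others, by (15). If $\nu=\sqrt n$, there are at most $4n=4\nu^2$ others.

In both cases at most $12\nu^2$ indices are retained. The number of fast windows is therefore at most

$$
k_0-1+240\nu^2\le\log_2(96\nu)+240\nu^2\le247\nu^2 .
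$$

Adding the slow windows gives $375\nu^2$. ∎

The Slater point in Theorem 1 can be chosen freely. Moving it to infinity removes the dependence on the initial condition.

**Corollary 2 (Fixed-time convergence).** *Let $d$ be a unit vector and $\sigma>0$. Suppose that $x+d\in\mathcal X$ and $\langle\nabla g_i(x),d\rangle\le-\sigma$ for all $x\in\mathcal X$ and all $i$. Then every trajectory of (3) satisfies $T\le376\sqrt n/\sigma$. If also $\|\nabla g_i\|\le G$ on $\mathcal X$ for all $i$, then $T\le376\,G/\sigma^2$.*

*Proof.* For large integers $R$, take $\bar x=x(0)+Rd$, $\delta=\sigma R-\max_ig_i(x(0))$ and $D^2=R^2+\|\mu(0)\|^2$. Apply Theorem 1 and let $R\to\infty$, so that $D/\delta\to1/\sigma$. For the second claim use the gradient bound $\max\{G,\delta/D\}$, which tends to $G$ because $G\ge\sigma$. ∎

Corollary 2 covers all affine constraints with linearly independent gradients on $\mathcal X=\mathbb R^n$. In that case (3) is piecewise affine, and it converges in fixed time without any fractional or superlinear gain.

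Finite-time convergence also persists for costs with weak sharp minima. These include all linear costs that attain their minimum on a polyhedron $\mathcal X$ (Burke and Ferris, 1993).

**Corollary 3.** *Let $f$ be convex with locally Lipschitz gradient, and let $\mathcal X^\star:=\arg\min_{\mathcal X}f$ contain $\bar x$. Suppose that $f(x)-f(\bar x)\ge\alpha\operatorname{dist}(x,\mathcal X^\star)$ on $\mathcal X$ for some $\alpha>0$. Replace the primal equation in (3) by $\dot x=[-\nabla f(x)-\nabla g(x)\lambda]^x_{\mathcal X}$. Then every trajectory settles in finite time at a minimizer of $f$ subject to (2).*

*Proof.* The right-hand side of (5) gains the term $f(y)-f(x)$, which is nonpositive for $y=\bar x$. Hence $z$ is bounded and $\lambda$ is integrable. A bounded trajectory is Lipschitz, so $\lambda$ is uniformly continuous and tends to zero.

Let $y$ be the projection of $x$ onto $\mathcal X^\star$, and let $\theta:=\|x-y\|$. For almost all large $t$,

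$$
\frac d{dt}\frac{\theta^2}2=\langle\dot x,x-y\rangle\le f(y)-f(x)+\|\nabla g(x)\lambda\|\,\theta\le-\frac\alpha2\theta .
$$

So $x(t)\in\mathcal X^\star$ from some time on. After that time, $\pm\dot x\in T_x\mathcal X^\star$ almost everywhere, and $\nabla f(x)+N_x\mathcal X\subseteq N_x\mathcal X^\star$. By (1), the trajectory then solves (3) with $\mathcal X^\star$ in place of $\mathcal X$, and Theorem 1 applies. ∎

## 7. A Worst-Case Example

Consider first the single constraint $x\le0$ on $\mathcal X=\mathbb R$, with $\rho=0$. This is the example of Hauswirth et al. (2020) with the cost removed. From $(x_0,0)$ with $x_0>0$, the state follows the half circle $x_0(\cos t,\sin t)$ and stops at $(-x_0,0)$ at time $\pi$. The duration does not depend on $x_0$, so an arbitrarily small violation costs a fixed amount of time.

We arrange for $N$ such violations to trigger one another. On $\mathcal X=\mathbb R^N$, define the *chain*

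$$
g_1(x)=x_1,\qquad g_k(x)=x_k-\tfrac12x_{k-1}\quad(2\le k\le N). \tag{18}
$$

**Proposition 4.** *For every $N\ge1$ and $\rho\ge0$, the flow (3) for the chain (18) has a trajectory with $\mu(0)=0$ and the following properties.*

(i) *For each $k$, we have $\mu_k=0$ on $[0,k-1]$ and $\mu_k>0$ on $(k-1,k]$.*

(ii) *If $\rho=0$, then $x(t)$ is infeasible for all $t\in[0,N]$, and $\mu_N(N)\ge6^{-N}\|x(0)\|$.*

*Proof.* Write $g_k(t)$ for $g_k(x(t))$. These functions are continuously differentiable, and

$$
\dot g_k=-c_k\lambda_k+\tfrac12(\lambda_{k-1}+\lambda_{k+1})\ge-\tfrac54\lambda_k , \tag{19}
$$

where $c_1=1$, $c_k=\frac54$ for $k\ge2$, and $\lambda_0=\lambda_{N+1}=0$.

We first claim that if $\mu_k(t_0)=0$ and $g_k>0$ immediately after $t_0$, then $\mu_k>0$ on $(t_0,t_0+1]$. Otherwise, let $t_2\le t_0+1$ be the first zero of $\mu_k$ after $t_0$. On $(t_0,t_2)$ we have $\dot\mu_k=g_k$, so $\mu_k$ attains its maximum $M>0$ over this interval at a time $t_1$ with $g_k(t_1)=0$. Wherever $g_k<0$ on $[t_1,t_2]$, we have $\lambda_k=\mu_k\le M$. By (19), $g_k(t)\ge-\frac54M(t-t_1)$ on $[t_1,t_2]$. Hence $\mu_k(t_2)\ge M-\frac58M>0$, a contradiction.

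We prove (i) by induction on $N$. For $N=1$, take $x_1(0)=1$ and apply the claim. Given the trajectory for $N$, note that $\dot x_N=-\lambda_N\le0$. Start the chain of length $N+1$ from the same data, with

$$
x_{N+1}(0):=\tfrac12x_N(N),\qquad\mu_{N+1}(0):=0 .
$$

Extend the old trajectory by these two constants. Along the extension, $g_{N+1}(t)=\frac12(x_N(N)-x_N(t))\le0$ on $[0,N]$. So the extension solves the longer system on $[0,N]$, and by uniqueness it agrees there with the new trajectory. At time $N$ we have $g_{N+1}=\lambda_{N+1}=0$ and $\dot g_{N+1}=\frac12\lambda_N(N)>0$. The claim now gives $\mu_{N+1}>0$ on $(N,N+1]$.

For (ii), let $\rho=0$ and $\omega:=\sqrt5/2<\pi/2$. We show along the same induction that

$$
g_N>0\text{ on }(N-1,N],\qquad\mu_N(N)\ge5^{1-N}\sin1,\qquad\|x(0)\|\le\omega^{N-1}.
$$

Since $g_1(0)>0$ and $5\omega<6$, this implies (ii). For $N=1$ we have $g_1=\cos t$ and $\mu_1=\sin t$ on $[0,1]$.

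In the chain of length $N+1$, (19) gives $\ddot\mu_N+\omega^2\mu_N\ge0$ as long as $\mu_N>0$. Since $\dot\mu_N(N)>0$, variation of constants yields $\mu_N(N+r)\ge\mu_N(N)\cos(\omega r)>0$ for $r\in[0,1]$. Moreover, $\ddot\mu_{N+1}+\omega^2\mu_{N+1}=\frac12\mu_N$ on $(N,N+1]$, with zero initial data. Thus

$$
\mu_{N+1}(N+u)=\frac1{2\omega}\int_0^u\sin(\omega(u-r))\,\mu_N(N+r)\,dr,\qquad 0\le u\le1.
$$

Differentiating shows that $g_{N+1}>0$ on $(N,N+1]$. Setting $u=1$ gives

$$
\mu_{N+1}(N+1)\ge\frac{\sin\omega}{4\omega}\,\mu_N(N)\ge\tfrac15\mu_N(N).
$$

Finally, $\|z\|$ is nonincreasing, by (5) with $y=0$. Hence $|x_{N+1}(0)|$ is at most half the norm of the previous initial point, and the new coordinate increases that norm by a factor of at most $\omega$. ∎

**Theorem 2.** *Let $n\ge1$, $\rho\ge0$ and $D,\delta,G>0$ with $GD\ge3\delta$. There are a linear map $g$ on $\mathcal X=\mathbb R^n$ with $m\le n$, a point $\bar x$, and an initial condition with $\mu(0)=0$, such that Assumption 2 and (4) hold with these constants and*

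$$
T\ge\frac1{12}\,\frac D\delta\,\min\Big\{\sqrt n,\ \frac{GD}\delta\Big\}.
$$

*If $\rho=0$, the same lower bound holds for the first time at which $x(t)$ is feasible.*

*Proof.* Let $N:=\min\{n,\lfloor(G\tau)^2/9\rfloor\}$, so that $N\ge1$ and $N\ge\nu^2/18$. We use the first $N$ coordinates and set the others to zero. Multiply the chain (18) by $\beta:=8\sqrt N/(3\tau)$, and let $\bar x:=-\frac{3D}{4\sqrt N}\mathbf 1$. Every constraint is then at most $-\delta$ at $\bar x$. Every gradient has norm at most $\beta\sqrt5/2\le3\sqrt N/\tau\le G$.

The flow for the scaled chain is the flow for (18) with augmentation parameter $\beta\rho$, run at speed $\beta$. It is positively homogeneous in the state. We may therefore scale the trajectory of Proposition 4 so that $\|x(0)\|=D/4$, and then (4) holds. The last multiplier is still positive at the time

$$
N/\beta=\tfrac38\tau\sqrt N\ge\tau\nu/12,
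$$

which proves the bound on $T$. For $\rho=0$, Proposition 4(ii) shows that $x$ is infeasible up to this time. ∎

**Remark 2.** For every $\rho$, the last constraint in this example is violated just after time $(N-1)/\beta$. So late violations occur with augmentation as well. For $\rho=0$, at $t=\frac38\tau\sqrt N$ we have $E(t)\ge\frac D4\,6^{-64t^2/(9\tau^2)}$. Hence the order $t^2/\tau^2$ of the exponent in Corollary 1 cannot be improved either.

## 8. Conclusion

On a strictly feasible convex feasibility problem, the projected saddle flow produces an exact solution in finite time. Its worst-case settling time is of order $(D/\delta)\min\{\sqrt n,GD/\delta\}$. This order is the same for linear and for curved constraints, with or without a primal projection, and for every strength of the unilateral augmentation.

We have not optimized the constants $1/12$ and $376$. Three further questions remain open. One is whether $n$ can be replaced by $m$ in Theorem 1 for nonlinear constraints. Another is whether strong augmentation can reduce the worst-case order of the time of *first* entry into the feasible set. The third is which sampled implementations of (3) inherit the bound.

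## Appendix A. Proof of Lemma 1

By (1), $\dot x=-\nabla g(x)\lambda-\eta$ for some $\eta\in N_x\mathcal X$. Since $\lambda\ge0$, each $g_i$ is convex, and $\langle\eta,y-x\rangle\le0$, we have

$$
\langle\dot x,x-y\rangle\le\lambda^T\big(g(y)-g(x)\big).
$$

Next, $\dot\mu_i=g_i(x)$ unless $\mu_i=0$ and $g_i(x)<0$, in which case $\dot\mu_i=0$. This proves (6). It also gives

$$
\mu^T\dot\mu=\mu^Tg(x)=\lambda^Tg(x)-\rho\|\max\{0,g(x)\}\|^2\le\lambda^Tg(x).
$$

Adding the two displays proves (5). ∎

## Appendix B. Proof of Proposition 1

For $y=\bar x$, the right-hand side of (5) is at most $-\delta\|\lambda\|_1$. Integration gives the first two bounds in (i). The third follows from (1) and (4).

By (i), $x$ has finite length and converges to some $x^\star\in\mathcal X$. The monotone quantity $\|x-\bar x\|^2+\|\mu\|^2$ converges too, and therefore so does $\|\mu\|$. Its limit is zero, because $\|\mu\|\le\|\lambda\|_1$ is integrable. By (6), $\int_t^{t+1}g(x(r))\,dr\le\mu(t+1)$. Letting $t\to\infty$ shows that $g(x^\star)\le0$, which proves (ii).

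Finally, (5) with $y=x^\star$ shows that $E$ is nonincreasing, and $E(0)\le D+\|x^\star-\bar x\|\le2D$. ∎

## Appendix C. Proof of Lemma 3

Let $v$ be the sum of the $N_1$ vectors of norm at most $1$. Then

$$
N_1^2\gamma^2\le\langle v,e\rangle^2\le\|v\|^2\le2N_1,
$$

so $N_1\le2/\gamma^2$.

Normalize the other $N_2$ vectors, and let $H$ be their Gram matrix. Normalizing only decreases the positive inner products, so the positive entries of $H$, including the diagonal, sum to at most $2N_2$. The sum of all entries is a squared norm and hence nonnegative. Since $|H_{jk}|\le1$, it follows that

$$
\sum_{j,k}H_{jk}^2\le\sum_{j,k}|H_{jk}|\le4N_2 .
$$

The matrix $H$ has at most $n$ nonzero eigenvalues. By the Cauchy–Schwarz inequality,

$$
N_2^2=(\operatorname{tr}H)^2\le n\sum_{j,k}H_{jk}^2\le4nN_2 ,
$$

so $N_2\le4n$. ∎
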